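# Attainable Escape Probabilities for the Kiefer–Wolfowitz Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The nondegenerate minimum θ of a function on $R^d$, of known Hölder smoothness $p>2$, is to be located from sequentially chosen noisy function values. The errors are i.i.d., with a known regular density of Fisher information $I$. For each small ε, a procedure reports sets of diameter $2ε$, and we study the worst-case probability that θ escapes from them after time $n$. We characterize the functions of ε which this probability can attain, over all sampling rules, up to a factor $1\pm\eta$ in ε and a constant multiplier. The answer is a convex variational problem, indexed by a distribution of finite difference widths.

At one small tolerance, the best exponent is asymptotic to a constant times $ε^q$, where $q=2p/(p-1)$. The constant is evaluated for $d=1$ and integer $p$, and for a class with $p=3$ in every dimension. No procedure attains this order at all tolerances: for nondecreasing $w$, the exponent $w(ε)ε^q$ is attainable for all small ε if and only if $\int_0 w(ε)\,dε/ε<\infty$. For a single sequence of point estimates the same test holds, and the attainable exponents are determined to within a doubling of the smoothness constant. For $d=1$ the doubling cannot be reduced.

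## 1. Introduction

The Kiefer–Wolfowitz (KW) procedure [2] seeks the minimum θ of a function from noisy values of the function. Kushner [1] studied it in the form

$$X_{n+1}=X_n+a_nb(X_n)+a_n\xi_n/c_n,\qquad a_n=(n+1)^{-\rho},\quad c_n=(n+1)^{-\gamma},\tag{1.1}$$

with Gaussian $\xi_n$. He proposed to judge such algorithms by the probability that the iterates leave a fixed neighborhood of θ after step $n$. Over a fixed interval of interpolated time, he found this probability to be

$$\exp\{-(V+o(1))\,n^{\rho-2\gamma}\}.\tag{1.2}$$

For the Robbins–Monro form, which has no divisor $c_n$, the power is $n^\rho$. Thus the gain $1/n$ gives an exponentially small escape probability when the gradient is observed, but not when it must be formed from differences. Is this a defect of (1.1), or of the problem? More generally, which escape probabilities can be obtained by any use of the function values?

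We now state the problem precisely. Write $p=\ell+\alpha$, where $\ell\ge2$ is an integer and $0<\alpha\le1$, and put $q=2p/(p-1)$. Fix a norm on the symmetric $\ell$-linear forms which is invariant under orthogonal maps (the absolute value if $d=1$). Define

$$[\phi]=\sup_{x\ne y}\frac{\|D^\ell\phi(x)-D^\ell\phi(y)\|}{|x-y|^\alpha},\qquad \Phi_L=\{\phi\in C^\ell(R^d):[\phi]\le L\}.$$

Fix $L>0$ and $0<\mu<M$. Let $\mathcal F$ be the set of $f\in\Phi_L$ for which there is a $\theta=\theta(f)$, $|\theta|\le1$, such that

$$\tfrac\mu2|x-\theta|^2\le f(x)-f(\theta)\le\tfrac M2|x-\theta|^2,\qquad x\in R^d.\tag{1.3}$$

Convexity is not required. A *sampling rule* chooses each point $Z_k$ from the past data and an independent randomization, and observes $Y_k=f(Z_k)+\xi_k$. The following is assumed throughout.

**(A1.1)** The $\xi_k$ are i.i.d., with a known, positive, absolutely continuous density ω, and $I=\int\omega'^2/\omega<\infty$. As $t\to0$, the variable $\Lambda_t(\xi)=\log[\omega(\xi)/\omega(\xi-t)]$ satisfies $E\Lambda_t=It^2/2+o(t^2)$ and $E\Lambda_t^2=O(t^2)$.

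The Gaussian, logistic, Laplace and Cauchy laws all qualify.

A *procedure* is a sampling rule together with sets $S_n(ε)$, $ε>0$, of diameter at most $2ε$, computed from the first $n$ observations. The same observations serve all ε. In a *point procedure* there is one sequence $\{X_n\}$, and $S_n(ε)$ is the closed ball of radius ε about $X_n$. Define

$$P_n(ε)=\sup_{f\in\mathcal F}P_f\{\theta\notin S_n(ε)\},\qquad P_n^*(ε)=\sup_{f\in\mathcal F}P_f\{\theta\notin S_k(ε)\text{ for some }k\ge n\},$$

$$V(ε)=\liminf_n\,-n^{-1}\log P_n^*(ε).$$

For a point procedure, $P_n^*(ε)$ is the worst-case probability that the tail of $\{X_k\}$ does not stay within ε of θ.

A *design* is a probability measure ν on $R^d$ which is invariant under orthogonal maps. It describes a finite difference with a uniform direction and a random width. Set

$$J_\nu(t;L)=\inf\Big\{\int\phi^2d\nu:\ \phi\in\Phi_L,\ |\nabla\phi(0)|=t\Big\}.\tag{1.4}$$

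Earlier work is reviewed in Section 2, and the properties of (1.4) are derived in Section 3. Section 4 gives a lower bound for all procedures. Section 5 constructs a procedure of KW type which meets it. The exponents are evaluated in Section 6.

The basic result is that, for small ε, the best attainable error probabilities are the functions

$$ε\mapsto\exp\{-\tfrac12nI\,J_\nu(\mu ε;L)\},\tag{1.5}$$

up to a factor $1\pm\eta$ in ε and a constant multiplier. For each procedure and each $n$, one function (1.5) is a lower bound for $P_n$. For each ν, one procedure has (1.5) as an upper bound for $P_n^*$, for all $n$ and all small ε at once. There are three main consequences.

(i) At a single tolerance, the least value of $P_n^*(ε)$ is $\exp\{-(\frac12+o(1))nI\Gamma_L(\mu ε)^q\}$ as $ε\to0$ and $nε^q\to\infty$. The constant $\Gamma_L$ is defined in (6.1). If the Hessian and the Laplacian of $f$ are both $L$-Lipschitz, the value is

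$$\exp\Big\{-(1+o(1))\frac{4(d+2)}{27d}\,\frac{nI\mu^3ε^3}{L}\Big\},$$

and it is attained by point estimates.

(ii) Different tolerances compete for the observations. For nondecreasing $w$, one can have $V(ε)\ge w(ε)ε^q$ for all small ε if and only if $\int_0w(ε)\,dε/ε<\infty$. At a given $n$, serving all small tolerances costs a factor of order $\log n$ in the sample size.

(iii) If the observation points approach θ at the root mean square rate $k^{-\gamma}$, $\gamma<1/2$, then $-\log P_n(ε)=O(n^{1-2\gamma})$ for small ε. This is the power in (1.2) for $\rho=1$.

The characterization (1.5) is exact for set-valued reports. For point procedures we do not obtain the exact region. Their exponents lie between those given by $J_\nu(\cdot;2L)$ and $J_\nu(\cdot;L)$, and for $d=1$ the number 2 cannot be lowered. The case $p=2$, which corresponds to the merely Lipschitz $b(\cdot)$ allowed in [1], is not covered. No claim is made about computational cost.

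## 2. Known Rates of Convergence

The classical theory concerns the typical size of the error. Fabian [3] improved the rate of the KW procedure by using higher order differences. Chen [4] and Polyak and Tsybakov [5] showed that the best order is $n^{-1/q}$. The dependence on $d$ is studied in [6], [7], [8]. These results give orders of magnitude. They do not identify constants, or the shape of the tail.

The estimates of [1] were extended to more general noise and gains in [9], [10]. Those papers analyze given algorithms. An exponent which is optimal over all algorithms was recently found by van Parys [11], for convex problems in which noisy *subgradients* are observed.

The closest work on function values is that of Lam, Li and Zhang [12]. They estimate a derivative at a given point from a nonsequential design, under a third order condition, and bound the minimax mean square error to within a factor. For $d=1$, $p=3$, the cubic extremal of Section 6 already occurs in their two point bound, as does the constant $2/9$ in Section 6.2. Exact large deviations constants for nonparametric regression with a given design go back to Korostelev [13]. The logarithmic cost in (ii) has an analog in the identification of the best of finitely many bandit arms [15]. The distinction between estimators for one confidence level and for all levels is studied, for the mean, in [16].

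Several of our tools are borrowed. The passage from (1.4) to a linear estimator is Donoho's [14]. The selection rule in Section 3 is of Lepski's type [17], in the form used in [16]. Transformation of the observations by a score function appears in [18], and random directions in [19]. The gradient formula on a sphere used in Section 6.3 is standard; see [6].

## 3. The Variational Problem

Let $B_r$ be the closed ball of radius $r$ about 0, and $\lambda_r$ the uniform law on it. Fix a smooth χ with $0\le\chi\le1$, equal to 1 on $B_{1/2}$ and supported in $B_1$. Put $\chi_r(x)=\chi(x/r)$. The seminorm $[\phi]$ is unchanged by adding a polynomial of degree at most $\ell$, and by the scaling

$$\phi(x)\mapsto h^p\phi(x/h),\tag{3.1}$$

which multiplies $\nabla\phi(0)$ by $t=h^{p-1}$. Note that $h^{2p}=t^q$.

**Example.** Let $d=1$, $p=3$, and let ν put mass $1/2$ at each of $\pm c$. Then $J_\nu(t;L)=c^2(t-Lc^2/6)_+^2$. The factor $c^2$ is the source of the loss in (1.2), and $Lc^2/6$ is the bias of the central difference.

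**Lemma 1.** *For any design, $J(t)=J_\nu(t;L)$ is convex and nondecreasing, and*

$$J(st)\ge s^2J(t)\ \ (s\ge1),\qquad J(t)\le C_0t^q,\qquad J_\nu(t;sL)=s^2J_\nu(t/s;L)\ \ (s>0).\tag{3.2}$$

*The constant $C_0$ does not depend on ν.*

*Proof.* By the invariance of ν, the constraint in (1.4) can be written $\nabla\phi(0)=te_1$. This gives convexity. The first and third relations follow on dividing φ by $s$, and the first implies monotonicity. For the second, apply (3.1) to a fixed admissible function of compact support. Q.E.D.

By (3.2), a factor $1+O(\eta)$ in front of $J$ can be moved into its argument. Dividing the observations by μ replaces $(\mu,L,I)$ by $(1,L/\mu,\mu^2I)$ and leaves (1.5) unchanged. *So we take $\mu=1$ in all proofs.*

**Lemma 2.** *(a) A sequence in $\Phi_L$ which is bounded in $L^2$ of a nonempty open set has a subsequence converging, in $C^\ell$ on bounded sets, to a member of $\Phi_L$.*

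*(b) Fix $r,\eta>0$. If $\phi\in\Phi_L$ and $\int\phi^2d\lambda_r$ is small enough, then $|\phi|\le\eta$ on $B_r$, $[\chi_r\phi]\le(1+\eta)L$, and the Hessian of $\chi_r\phi$ has operator norm at most η everywhere.*

*Proof.* (a) Subtract the Taylor polynomials of degree $\ell$ at 0. The remainders are bounded in $C^{\ell,\alpha}$ on bounded sets. Hence the polynomials are bounded in $L^2$ of a ball, and so have bounded coefficients. Now use the Arzelà–Ascoli theorem.

(b) By (a), the $C^\ell(B_r)$ norm of φ tends to zero with $\int\phi^2d\lambda_r$. Since $\ell\ge2$, this gives the first and last assertions. By Leibniz' rule, $D^\ell(\chi_r\phi)-\chi_rD^\ell\phi$ has small $C^1$ norm, and hence small Hölder seminorm. If $y\in B_r$, then

$$\|\chi_r(x)D^\ell\phi(x)-\chi_r(y)D^\ell\phi(y)\|\le L|x-y|^\alpha+|\chi_r(x)-\chi_r(y)|\,\|D^\ell\phi(y)\|.$$

The last term is $o(1)|x-y|^\alpha$. The left side vanishes if neither point is in $B_r$. Q.E.D.

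We next modify a design so that it has bounded support and charges a whole ball. Given ν, $r>0$ and $0<\eta<1$, put

$$\tilde\nu=(1-\eta)\nu|_{B_r}+\big(1-(1-\eta)\nu(B_r)\big)\lambda_r,\qquad\tilde L=(1+\eta)L,\qquad\tilde J(t)=J_{\tilde\nu}(t;\tilde L).\tag{3.3}$$

**Lemma 3.** *We have $\tilde J(t)>0$ for $t>0$. For each $\tau>0$ there is a $t_0>0$, not depending on ν, such that the following hold for $0<t\le t_0$.*

*(a) $\tilde J(t)\ge(1-\eta)J_\nu(t/(1+\eta)^2;L)$.*

*(b) There are a number $a=a(t)>0$ and, for each unit vector $u$, a function $k=k_{t,u}$ on $B_r$ such that*

$$\sup_{G\in\Phi_{\tilde L}}\Big|\int kG\,d\tilde\nu-u\cdot\nabla G(0)\Big|\le t-a,\qquad\int k^2d\tilde\nu\le\frac{a^2}{\tilde J(t)},\qquad|k|\le\frac{\tau a}{\tilde J(t)}.\tag{3.4}$$

*Proof.* Since $\tilde\nu\ge\eta\lambda_r$, Lemma 2(a) shows that $\tilde J(t)$ is attained by some φ with $\nabla\phi(0)=te_1$. Thus $\tilde J(t)>0$. Also $\int\phi^2d\lambda_r\le C_0t^q/\eta$. For small $t$, Lemma 2(b) gives $|\phi|\le\tau$ on $B_r$ and $\chi_r\phi/(1+\eta)^2\in\Phi_L$. Using the latter function in (1.4) proves (a).

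By monotonicity, φ minimizes $\int G^2d\tilde\nu$ over the convex set $\{G\in\Phi_{\tilde L}:\partial_1G(0)\ge t\}$. Hence $\int\phi G\,d\tilde\nu\ge\tilde J(t)$ on this set. The choice $G=tx_1$ shows that $\beta=\int\phi x_1d\tilde\nu$ is positive. For any $G\in\Phi_{\tilde L}$, apply the inequality to $tx_1\pm(G-\partial_1G(0)x_1)$. This gives

$$\Big|\int\phi G\,d\tilde\nu-\beta\,\partial_1G(0)\Big|\le t\beta-\tilde J(t).$$

So (3.4) holds for $u=e_1$, with $k=\phi/\beta$ and $a=\tilde J(t)/\beta$. For other $u$, compose $k$ with the reflection which exchanges $u$ and $e_1$. Q.E.D.

**A selection rule.** Let $S_0,S_1,\dots$ be compact convex sets. The point *selected* from them is the point of least norm in the longest nonempty intersection $S_0\cap\dots\cap S_l$, $l\le\infty$. (Take the origin if $S_0$ is empty.) If $y\in S_0\cap\dots\cap S_l$, then the selected point is within $\operatorname{diam}S_l$ of $y$. The corresponding probabilities will be summed by the following elementary bound. For $\sigma>1$ and $C>0$ there is a $C'$ such that

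$$\min\Big\{1,\ C\sum_{i\ge0}\exp(-\sigma^ix)\Big\}\le C'e^{-x},\qquad x\ge0.\tag{3.5}$$

## 4. A Large Deviations Bound for All Procedures

From here on, constants may depend on $\mathcal F$, ω and η, but not on $n$, ε, $f$, ν or the procedure.

**Theorem 4.** *For each $\eta>0$ there are $ε_0>0$ and $C$ with the following property. For every procedure and every $n$, there is a design $\nu_n$ such that*

$$P_n(ε)\ge C^{-1}\exp\{-\tfrac12nI\,J_{\nu_n}((1+\eta)\mu ε;L)\}\qquad\text{for all }ε\le ε_0.\tag{4.1}$$

*Proof.* It is enough to obtain (4.1) for small η, with $1+O(\eta)$ in place of $1+\eta$. Let $\eta<1/3$ and $1+2\eta\le M$. Put $f_0=(1+\eta)|x|^2/2$, and let $E_0$ denote expectation under $f_0$.

Call $\phi\in\Phi_L$ an *ε-perturbation* if $|\phi|\le\tau$, its Hessian has norm at most η, and $t=|\nabla\phi(0)|$ satisfies $(1+3\eta)ε\le t\le1$. We first show that, for a suitable $\tau>0$, every ε-perturbation satisfies

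$$-\log P_n(ε)\le(1+\eta)\frac I2\,E_0Q+C,\qquad Q=\sum_{k\le n}\phi(Z_k)^2.\tag{4.2}$$

The Hessians of $f_\pm=f_0\pm\phi$ have their eigenvalues in $[1,1+2\eta]$. So their minimum points satisfy $|\theta_\pm|\le t$, and $f_\pm\in\mathcal F$. The equation $\nabla f_\pm(\theta_\pm)=0$ gives $|(1+\eta)\theta_\pm\pm\nabla\phi(0)|\le\eta t$. Therefore

$$|\theta_+-\theta_-|\ge2t(1-\eta)/(1+\eta)>2ε,\tag{4.3}$$

and $S_n(ε)$ always misses one of the two points.

The likelihood ratio of $f_\pm$ to $f_0$ is $\exp(-T_\pm)$, where $T_\pm=\sum_{k\le n}\Lambda_{\pm\phi(Z_k)}(\xi_k)$ under $f_0$. By Jensen's inequality,

$$2P_n(ε)\ge E_0\exp\{-\max(T_+,T_-)\}\ge\exp\{-E_0\max(T_+,T_-)\}.$$

If τ is small, (A1.1) shows that each $T_\pm$ is the sum of a compensator which is at most $(1+\eta/2)IQ/2$ and a martingale whose second moment is at most $CE_0Q$. Thus

$$E_0\max(T_+,T_-)\le(1+\eta/2)\tfrac I2E_0Q+2(CE_0Q)^{1/2},$$

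and (4.2) follows.

The expectation in (4.2) is taken under the same function for every ε. This is why one design serves all tolerances. Let $\bar\nu$ be the average, over the orthogonal group, of the measure $n^{-1}\sum_{k\le n}P_{f_0}\{Z_k\in\cdot\}$. Put $\nu_n=(1-\eta)\bar\nu+\eta\lambda_1$ and $t=(1+\eta)(1+3\eta)ε$. Choose $\phi\in\Phi_L$ with $|\nabla\phi(0)|=t$ and

$$\int\phi^2d\nu_n\le J_{\nu_n}(t;L)+\min(t^q,1/n).$$

Then $\int\phi^2d\lambda_1\le(C_0+1)t^q/\eta$. If $ε_0$ is small, Lemma 2(b) shows that $(\chi\phi)(Ox)/(1+\eta)$ is an ε-perturbation for every orthogonal $O$. Averaging (4.2) over $O$ gives

$$-\log P_n(ε)\le\frac{nI}2\int\phi^2d\bar\nu+C\le\frac{nI}{2(1-\eta)}J_{\nu_n}(t;L)+C'.$$

Now use (3.2). Q.E.D.

## 5. Escape Probabilities for a Procedure of KW Type

**Theorem 5.** *For each $\eta\in(0,1)$ there are $ε_0>0$ and $C$ such that, for every design ν, there is a sampling rule with the following properties.*

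*(a) There are sets $S_n(ε)$ for which*

$$P_n^*(ε)\le C\exp\{-\tfrac12nI\,J_\nu((1-\eta)\mu ε;L)\}\qquad\text{for all }n\text{ and all }ε\le ε_0.\tag{5.1}$$

*(b) There is a point procedure which satisfies (5.1) with $ε/2$ in place of ε on the right side.*

*(c) There is a point procedure for which $X_n\to\theta$ w.p.1 and*

$$V(ε)\ge\tfrac12I\,J_\nu((1-\eta)\mu ε;2L)\qquad\text{for all }ε\le ε_0.\tag{5.2}$$

The rule takes Newton steps, with gradients estimated from the design (3.3). The main difficulty is that the design must be centered near the unknown θ. The center has to be within $O(ε)$ of θ, with the probability in (5.1), for every ε at once.

*Proof.* Again let η be small, and allow losses of $O(\eta)$. The parameters $\tau,r,\delta$ are chosen in that order, and $t$ is then taken small.

**Step 1. The score function.** The function $-\omega'/\omega$ has mean zero and variance $I$. Approximate $-\omega'/(I\omega)$ in $L^2(\omega)$ by a smooth function of compact support, integrate by parts, and then center and rescale. We obtain a smooth ψ, bounded together with each derivative, such that

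$$E\psi(\xi)=0,\qquad E\psi'(\xi)=1,\qquad E\psi(\xi)^2\le(1+\eta)/I.$$

Put $\Psi(y)=E\psi(y+\xi)$, $v=(1+2\eta)/I$ and $\tilde I=1/((1+\eta)v)$. Choose τ so that $2\tau\sup|\psi|\le\eta v$. With $r$ as chosen in Step 4, we use the objects of (3.3) and Lemma 3, and write $\mathcal J(t)=\tilde I\tilde J(t)/2$.

**Step 2. A coarse survey.** Let $T(f)=(\theta,f(\theta),D^2f(\theta),\dots,D^\ell f(\theta))$. For each $\delta>0$, there are a finite set $\mathcal D\subset R^d$ and a $\delta'>0$ such that, for $f,f'\in\mathcal F$,

$$\max_{\mathcal D}|f-f'|\le\delta'\quad\text{implies}\quad|T(f)-T(f')|\le\delta.$$

Otherwise there are pairs $f_i,f_i'$ with $|T(f_i)-T(f_i')|>\delta$, whose differences tend to zero on a countable dense set containing 0. Subtract $f_i(0)$ from both. By (1.3) and Lemma 2(a), they have a common limit along a subsequence. By (1.3), both minimum points tend to the unique minimum point of this limit. So $T(f_i)-T(f_i')\to0$, a contradiction.

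A *survey* of size $m$ spreads $m$ observations evenly over $\mathcal D$. It estimates each value of $f$ by the sample median, less the median of ξ. Fix a sequence in $\mathcal F$ whose restrictions to $\mathcal D$ are dense in $\mathcal F|_{\mathcal D}$. Let $\hat f$ be its first member within $\delta'/2$ of the estimates, or its first member if there is no such one. Since $\omega>0$, Hoeffding's inequality gives

$$P_f\{|T(\hat f)-T(f)|>\delta\}\le Ce^{-cm},\tag{5.3}$$

where $c>0$ and $C$ depend on δ.

**Step 3. The sampling rule.** Put $y_0=0$ and $m_j=\lceil(1+\eta)^j\rceil$. Stage $j\ge1$ is as follows.

1. Make a new survey of size $\lceil\eta m_j\rceil$. Let $\hat\theta_j$ be the minimum point of the resulting $\hat f$, and $H_j$ its Hessian there. Let $R_j(x)$ be the Taylor polynomial of degree $\ell$ of $\hat f(\hat\theta_j+x)$. Then $\nabla R_j(0)=0$ and $\|H_j^{-1}\|_{op}\le1$.

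2. Let the center $z_j$ be the projection of $y_{j-1}$ onto the ball of radius δ about $\hat\theta_j$.

3. Draw $x_1,\dots,x_{m_j}$ independently from $\tilde\nu$. Observe $Y_i$ at $z_j+x_i$, and put $W_i=\psi(Y_i-R_j(x_i))$.

4. For $t\le t_0$ and $|u|=1$, put $w=H_j^{-1}u$ and
$$U_j(t,u)=u\cdot z_j-\frac{|w|}{m_j}\sum_ik_{t,w/|w|}(x_i)W_i.$$

5. For each coordinate vector $u$, let $u\cdot y_j$ be the point selected from the intervals $[U_j(t_l,u)-t_l,\ U_j(t_l,u)+t_l]$, where $t_l=2^{-l}t_0$, $l\ge0$.

The rule depends on neither ε nor $n$.

**Step 4. Estimates for one stage.** Let $\mathcal A_j$ be the event that survey $j$ has error at most δ. Condition on the data through this survey, and suppose that $\mathcal A_j$ holds. Then

$$|z_j-\theta|\le\min(2\delta,\ |y_{j-1}-\theta|).\tag{5.4}$$

The function $g(x)=f(z_j+x)-R_j(x)$ is in $\Phi_L$. By Lemma 2(a), the derivatives of $f$ of orders $1,\dots,\ell$ are bounded on bounded sets, uniformly over $\mathcal F$. So the derivatives of $g$ at 0, of orders $0,\dots,\ell$, are $O(\delta^\alpha)$. We take $r\le1$, and δ so small that they are at most $r^p$. Then $\bar g(x)=r^{-p}g(rx)$ is bounded in $C^{\ell,\alpha}(B_2)$, uniformly in $r$.

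Put $\Theta(y)=\Psi(y)-y$ and $F_j=g+\chi_{2r}\Theta(g)$. Then $E(W_i\mid x_i)=F_j(x_i)$. Since $\Theta(0)=\Theta'(0)=0$, the function $\Theta_r(y)=r^{-p}\Theta(r^py)$ and its first $\ell+1$ derivatives are $O(r^p)$ on bounded sets. By (3.1),

$$[F_j-g]=[\chi_2\Theta_r(\bar g)]=O(r^p).$$

Also $g=O(r^p)$ on $B_r$. We can therefore fix $r$ so that

$$F_j\in\Phi_{\tilde L},\qquad|F_j|\le\tau\text{ on }B_r,\qquad E(W_i^2\mid x_i)\le v.$$

Let $\theta_j=z_j-H_j^{-1}\nabla F_j(0)$ be the result of a noise-free Newton step. We have $\nabla F_j(0)=\Psi'(g(0))\nabla f(z_j)$, with $\Psi'(g(0))=1+O(\delta^\alpha)$. The Hessian of $f$ is $H_j+O(\delta^\alpha)$ on the segment from θ to $z_j$. Hence

$$|\theta_j-\theta|\le\kappa|z_j-\theta|,\qquad\kappa=O(\delta^\alpha).\tag{5.5}$$

We require that $\kappa\le1/4$ and $2\delta\le1$.

Bernstein's bound states that $Ee^{s\zeta}\le\exp\{s^2E\zeta^2/(2(1-s\beta/3))\}$ if $E\zeta=0$, $|\zeta|\le\beta$ and $0\le s<3/\beta$. Use it with $s=\tilde I$ and $\beta=2\eta v$. For any function φ with $|\phi|\le2\tau$ on $B_r$, we get

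$$E\exp\Big\{\tilde I\Big(\phi(x_i)W_i-\int\phi F_j\,d\tilde\nu-\frac12\int\phi^2d\tilde\nu\Big)\Big\}\le1.\tag{5.6}$$

Let $\Xi_j(t,u)$ be $U_j(t,u)$ less its conditional mean on $\mathcal A_j$, and zero off $\mathcal A_j$. By (3.4), and since $|w|\le1$,

$$|U_j(t,u)-\Xi_j(t,u)-u\cdot\theta_j|\le t-a(t)\quad\text{on }\mathcal A_j.\tag{5.7}$$

The functions $\phi=\pm|w|\tilde J(t)k_{t,w/|w|}/a(t)$ satisfy $|\phi|\le\tau$ and $\int\phi^2d\tilde\nu\le\tilde J(t)$. Take any fixed finite set of stages, and let $N=\sum m_j$ over this set. Successive conditioning in (5.6), followed by Markov's inequality, gives

$$P\Big\{\Big|\sum m_j\Xi_j(t,u)\Big|>Na(t)\Big\}\le2e^{-N\mathcal J(t)}.\tag{5.8}$$

Given $t\le t_0$, choose $l$ with $t\le t_l<2t$. Apply (5.7) and (5.8) to the single stage $j$, at $t_0,\dots,t_l$. The selection rule, (3.2) and (3.5) yield

$$P\{\mathcal A_j,\ |y_j-\theta_j|>4\sqrt d\,t\}\le Ce^{-m_j\mathcal J(t)}.\tag{5.9}$$

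**Step 5. The centers.** Put $C_1=1+16\sqrt d$. We claim that, for small $t$ and all $j$,

$$P\{|z_j-\theta|>C_1t\}\le Ce^{-m_j\mathcal J(t)}.\tag{5.10}$$

We may suppose that $m_j\mathcal J(t)\ge1$. Let $s$ be the least integer with $4^{-s}\le t$. Since $2^j\ge m_j$ and $\mathcal J(t)\le Ct^q$, we have $j>s$ for small $t$. Also $2^st\le2\sqrt t\le t_0$.

If $\mathcal A_{j-s},\dots,\mathcal A_j$ all hold, then (5.4) and (5.5) give

$$|z_j-\theta|\le4^{-s}+\sum_{i=1}^s4^{1-i}|y_{j-i}-\theta_{j-i}|.$$

This is at most $C_1t$ if $|y_{j-i}-\theta_{j-i}|\le4\sqrt d\,2^it$ for each $i$. Now $m_{j-i}\ge2^{-i}m_j$ and $\mathcal J(2^it)\ge4^i\mathcal J(t)$. So by (5.9), the $i$th condition fails on $\mathcal A_{j-i}$ with probability at most $C\exp\{-2^im_j\mathcal J(t)\}$.

By (5.3), $\mathcal A_{j-i}$ fails with probability at most $C\exp\{-c\eta2^{-i}m_j\}$. This obeys the same bound, because $4^s\mathcal J(t)\le Ct^{q-1}\le c\eta$ for small $t$. Summing over $i$ by (3.5) proves (5.10).

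**Step 6. Proof of (a) and (b).** Choose an integer $K$ with $(1+\eta)^{-K}\le\eta$. For $j\ge K$, call the stages $j-K<i\le j$ the *window*, and let $N_j=\sum m_i$ over the window. Put $A=(K2^K)^{1/2}$. Then $m_i\ge N_j/A^2$, and so $m_i\mathcal J(At)\ge N_j\mathcal J(t)$, for each $i$ in the window.

Neither $A$ nor $C_1$ depends on δ. We now fix δ so that, in addition, $\kappa C_1A\le\eta$. Use (5.3), (5.5), and (5.10) at $At$. For small $t$,

$$P\{\mathcal A_i\text{ holds and }|\theta_i-\theta|\le\eta t,\text{ for all }i\text{ in the window}\}\ge1-Ce^{-N_j\mathcal J(t)}.\tag{5.11}$$

Let $\bar U_j=\sum m_iU_i/N_j$, summed over the window. By (5.7), (5.8) and (5.11),

$$P\{|\bar U_j(t,u)-u\cdot\theta|>(1+\eta)t\}\le Ce^{-N_j\mathcal J(t)}.\tag{5.12}$$

Fix a finite set $\mathcal U$ of unit vectors such that $|y|\le(1+\eta)\max_{u\in\mathcal U}|u\cdot y|$ for all $y$. Let $j$ be the last stage completed by time $n$. Put $t=ε/(1+\eta)^2$ and

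$$S_n(ε)=\{y:\ |u\cdot y-\bar U_j(t,u)|\le(1+\eta)t\text{ for all }u\in\mathcal U\}.$$

(Use the empty set if $j<K$, and $S_n(ε_0)$ if $ε>ε_0$.) The diameter is at most $2ε$.

Summing the geometric series shows that $\liminf N_j/n\ge(1-\eta)/(1+\eta)^2$. So for large $n$ we have $N_j\ge(1-4\eta)n$, and $N_{i+1}\ge(1+\eta/2)N_i$ for $i\ge j$. Sum (5.12) over $\mathcal U$ and over the stages from $j$ on. By (3.5),

$$P_n^*(ε)\le C\exp\{-(1-4\eta)\,n\,\mathcal J(ε/(1+\eta)^2)\}.\tag{5.13}$$

The remaining $n$ are covered by enlarging $C$. Lemma 3(a) and (3.2) now give (a).

For (b), let $X_n$ be the point selected from the sets $S_n(ε_l)$, where $ε_l=ε_0(1+\eta)^{-l}$. Given ε, choose $l$ with $ε/(1+\eta)<2ε_l\le ε$. Sum (5.13) over $ε_0,\dots,ε_l$, using (3.2) and (3.5).

**Step 7. Proof of (c).** Let $\mathcal G$ consist of the restrictions to $B_r$ of those $G\in\Phi_{\tilde L}$ with $|G|\le\tau$ on $B_r$. It is convex, and it is compact in $C^\ell(B_r)$. Let $\hat F_j$ be the unique minimizer over $\mathcal G$ of

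$$\int G^2d\tilde\nu-\frac2{m_j}\sum_iG(x_i)W_i.$$

On $\mathcal A_j$ we have $F_j\in\mathcal G$. There, put $\phi_j=\hat F_j-F_j$ and

$$\mathcal L_j(\phi)=\frac1{m_j}\sum_i\phi(x_i)W_i-\int\phi F_j\,d\tilde\nu-\frac12\int\phi^2d\tilde\nu.$$

Off $\mathcal A_j$, put $\phi_j=0$.

The first order condition for $\hat F_j$, in the direction of $F_j$, is $\mathcal L_j(\phi_j)\ge\frac12\int\phi_j^2d\tilde\nu$. The functional $\mathcal L_j$ is Lipschitz in the supremum norm on the compact set $\mathcal G-\mathcal G$, with a nonrandom constant. Apply (5.6) on a finite net of this set, and let the mesh tend to zero slowly as $j\to\infty$. Uniformly in $f$ and in the past,

$$E\Big[\exp\Big\{\tfrac12m_j\tilde I\int\phi_j^2d\tilde\nu\Big\}\ \Big|\ \text{data through survey }j\Big]\le e^{o(m_j)}.\tag{5.14}$$

With $j$ the last completed stage, define $X_n=\sum(m_i/N_j)(z_i-H_i^{-1}\nabla\hat F_i(0))$, summed over the window. (Put $X_n=0$ if $j<K$.) Write $J_2=J_{\tilde\nu}(\cdot;2\tilde L)$. Then $0<J_2(t)\le\tilde J(t)$, and $\int\phi_i^2d\tilde\nu\ge J_2(|\nabla\phi_i(0)|)$.

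Suppose that the event in (5.11) holds and that $|X_n-\theta|>(1+\eta)t$. Then $\sum m_i|\nabla\phi_i(0)|>N_jt$. By the convexity of $J_2$,

$$\sum m_i\int\phi_i^2d\tilde\nu\ge N_jJ_2(t).$$

By (5.14), this has probability at most $\exp\{-N_j\tilde IJ_2(t)/2+o(N_j)\}$. Summing over the later stages gives

$$V((1+\eta)t)\ge(1-4\eta)\tilde IJ_2(t)/2>0$$

for all small $t$. In particular $X_n\to\theta$ w.p.1. Lemma 3(a), with $2L$ in place of $L$, gives (5.2). Q.E.D.

## 6. The Values of the Exponents

Let $\langle\phi^2\rangle_s$ be the mean of $\phi^2$ over the sphere $|x|=s$. Define

$$\Gamma_L=\inf_\phi\,\sup_{s\ge0}\,\langle\phi^2\rangle_s,\qquad\Gamma_L^*=(p-1)\inf_\phi\int_0^\infty\langle\phi^2\rangle_s\,\frac{ds}s,\tag{6.1}$$

where the infima are over $\phi\in\Phi_L$ with $\nabla\phi(0)=e_1$. Both are finite, as is seen from an odd φ of compact support. By Lemma 2(a), both are positive. By the same lemma, they are the limits as $R\to\infty$ of the infima with $s$ restricted to $[0,R]$ and to $[1/R,R]$, respectively.

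### 6.1 One tolerance

**Theorem 6.** *Let $ε\to0$ and $nε^q\to\infty$. With the infima taken over all procedures,*

$$-\log\inf P_n(ε)\ \sim\ -\log\inf P_n^*(ε)\ \sim\ \tfrac12nI\,\Gamma_L(\mu ε)^q.\tag{6.2}$$

*Proof.* The designs on $B_R$ form a weakly compact convex set. The integral $\int\phi^2d\nu$ is linear and continuous in ν, and convex in φ. Under these conditions the maximum and infimum can be interchanged [21]. So the maximum of $J_\nu(1;L)$ over these designs is $\inf_\phi\max_{s\le R}\langle\phi^2\rangle_s$. Every design satisfies $J_\nu(1;L)\le\Gamma_L$. Letting $R\to\infty$ and using (3.1), we get

$$\sup_\nu J_\nu(t;L)=\Gamma_Lt^q.\tag{6.3}$$

Now apply Theorems 4 and 5(a), whose constants do not depend on ν. Q.E.D.

By (3.2) and (6.3), $\Gamma_L=L^{-2/(p-1)}\Gamma_1$.

### 6.2 The case $d=1$

Let $\mathcal K_j=\frac4\pi\sum_{i\ge0}(-1)^{i(j+1)}(2i+1)^{-j-1}$ be the Favard constants. Call a point procedure *consistent* if $X_n\to\theta$ in probability for each $f\in\mathcal F$.

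**Theorem 7.** *Let $d=1$.*

*(a) The relation (6.2) also holds with the infima taken over point procedures. For integer $p$,*

$$\Gamma_L=\mathcal K_p^2\,\mathcal K_{p-1}^{-q}\,L^{-2/(p-1)}.$$

*(b) As $ε\to0$, the supremum of $V(ε)$ over consistent point procedures is asymptotic to $\frac12I\Gamma_{2L}(\mu ε)^q$. In particular, $2L$ cannot be replaced by a smaller multiple of $L$ in Theorem 5(c).*

*Proof.* (a) For the given ε, let $X_n$ be the midpoint of the interval $S_n(ε)$ of Section 5, or 0 if it is empty.

Replacing φ by its odd part does not increase $\langle\phi^2\rangle_s$. So $\Gamma_L$ is the infimum of $\|\phi\|_\infty^2$ over odd $\phi\in\Phi_L$ with $\phi'(0)=1$. For integer $p$, Kolmogorov's inequality [22] states that

$$\|\phi'\|_\infty\le\mathcal K_{p-1}(\|\phi\|_\infty/\mathcal K_p)^{1-1/p}L^{1/p},\qquad\phi\in\Phi_L.$$

Equality holds for the Euler splines, which can be taken odd, with their greatest slope at 0. This gives the formula.

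(b) The value is attained by Theorem 5(c) and (6.3). For the converse we follow Bahadur [20]. Put $t=(1+\eta)(1+3\eta)ε/2$. Take $\phi\in\Phi_L$ with $\phi'(0)=t$ and $\phi^2\le(1+\eta)\Gamma_Lt^q$. For small ε, the function $\chi\phi/(1+\eta)$ is an $(ε/2)$-perturbation. By (4.3), the corresponding $f_\pm$ have $|\theta_+-\theta_-|>ε$.

Under $f_+$, consistency implies that $|X_n-\theta_-|>ε$ with probability tending to one. By (A1.1) and Chebyshev's inequality, the log likelihood ratio of $f_+$ to $f_-$ is at most $(1+O(\eta))\,2nI\Gamma_Lt^q$, also with probability tending to one. Hence, for large $n$,

$$P_{f_-}\{|X_n-\theta_-|>ε\}\ge\tfrac12\exp\{-(1+O(\eta))\,2nI\Gamma_L(ε/2)^q\}.$$

Finally, $4\cdot2^{-q}\Gamma_L=\Gamma_{2L}$. Q.E.D.

For $p=3$, we have $\mathcal K_2=\pi^2/8$ and $\mathcal K_3=\pi^3/24$. As $ε\to0$, the best exponent is thus asymptotic to $4I\mu^3ε^3/(9L)$, and to $2I\mu^3ε^3/(9L)$ for consistent procedures.

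### 6.3 The case $p=3$

**Theorem 8.** *Let $p=3$, and use the norm $\|A\|=\max(\|A\|_{op},|\operatorname{tr}A|)$ on symmetric matrices. For every $d$,*

$$\Gamma_L=\frac{8(d+2)}{27\,dL},$$

*and (6.2) also holds with the infima taken over point procedures.*

*Proof. Lower bound for $\Gamma_L$.* Let ν be uniform on the sphere of radius $c$, where $c^2=2(d+2)t/(3L)$. Put $k_u(x)=d\,u\cdot x/c^2$. By the divergence theorem, $\int k_uG\,d\nu=\int u\cdot\nabla G\,d\lambda_c$. For $G\in\Phi_L$ and $|u|=1$, we have $|\Delta(u\cdot\nabla G)|\le L$ a.e. The mean value inequality therefore gives

$$\Big|\int k_uG\,d\nu-u\cdot\nabla G(0)\Big|\le\frac{Lc^2}{2(d+2)}=\frac t3.\tag{6.4}$$

Since $\int k_u^2d\nu=d/c^2$, the Schwarz inequality yields

$$J_\nu(t;L)\ge(2t/3)^2c^2/d=8(d+2)t^3/(27dL).$$

*Upper bound for $\Gamma_L$.* By scaling, we may take $L=2(d+2)/3$. Let $g(s)=s-s^3/3$ on $[-1,1]$, and extend it by $g(s+2)=-g(s)$. Then $g\in C^2$, $|g|\le2/3$ and $|g'''|=2$ a.e. The function $h(s)=g(s)/s=\int_0^1g'(sy)\,dy$ satisfies $|h''|\le2/3$ and $|h'(s)/s|\le2/3$.

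Put $\phi(x)=x_1h(s)$, where $s=|x|$. It is a polynomial on $B_1$, and its Hessian is locally Lipschitz. Also $\nabla\phi(0)=e_1$ and $\langle\phi^2\rangle_s=g(s)^2/d\le4/(9d)$. This is the required value, so it remains to show that $\phi\in\Phi_L$.

We have $\Delta\phi=(x_1/s)\,\sigma(s)$, where $\sigma=g''+(d-1)h'$. Here $\sigma(0)=0$ and $|\sigma'|\le2+2(d-1)/3=L$. Thus, a.e.,

$$|\nabla\Delta\phi|^2=\sigma'^2\,\frac{x_1^2}{s^2}+\frac{\sigma^2}{s^2}\Big(1-\frac{x_1^2}{s^2}\Big)\le L^2.$$

For a unit vector $u$, put $\beta=u\cdot x/s$ and $u^\perp=u-\beta x/s$. Differentiation gives, a.e.,

$$D^3\phi[u,u,u]=\frac{\beta x_1}s\big[\beta^2g'''+3(1-\beta^2)h''\big]+u_1^\perp\big[3\beta^2h''+3(1-\beta^2)h'/s\big].$$

Each bracket is at most 2 in absolute value, and $|u_1^\perp|^2\le(1-\beta^2)(1-x_1^2/s^2)$. By the Schwarz inequality, $|D^3\phi[u,u,u]|\le2\le L$. A symmetric multilinear form on a Euclidean space attains its operator norm on the diagonal. So the Hessian of φ is $L$-Lipschitz, and $\phi\in\Phi_L$.

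*Point estimates.* Use the rule of Section 5 with the above ν, for $t=ε/(1+\eta)^2$. For small ε we have $c<r$. In forming $\bar U_j(t,u)$, replace $k_{t,u}$ by $k_u1_{\{|x|=c\}}/(1-\eta)$.

By (6.4), this kernel satisfies (3.4) with $a=(2-\eta)t/3$, and with $J_1=(1-\eta)a^2c^2/d$ in place of $\tilde J(t)$. The last condition in (3.4) reads $ac\le\tau$, and holds for small $t$. By the Schwarz inequality, $J_1\le\tilde J(t)$. So (5.12) and (5.13) hold with $\tilde IJ_1/2$ in place of $\mathcal J(t)$, and $J_1=(1-O(\eta))\Gamma_Lε^3$.

The new kernel is linear in $u$. Hence $\bar U_j(t,u)=u\cdot X_n$ for a vector $X_n$, and $\theta\in S_n(ε)$ implies $|X_n-\theta|\le ε$. Q.E.D.

The estimate in this proof is an average of random direction KW steps with the single width $c=[2(d+2)\mu ε/(3L)]^{1/2}$, up to a factor $1+O(\eta)$.

### 6.4 All tolerances

Given $ε_0$ and $C$, let $w_n$ be the supremum of the numbers $w$ for which some procedure satisfies

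$$P_n(ε)\le C\exp(-wnε^q)\qquad\text{for all }ε\le ε_0.\tag{6.5}$$

**Theorem 9.** *(a) Let $w(\cdot)\ge0$ be nondecreasing on $(0,1]$. There is a procedure with $V(ε)\ge w(ε)ε^q$ for all small ε if and only if*

$$\int_0^1w(ε)\,\frac{dε}ε<\infty.$$

*In that case there is a point procedure with this property.*

*(b) Let $\eta>0$. If $ε_0$ is small enough and $C$ is large enough, then all limit points of $w_n\log n$ lie within a factor $1\pm\eta$ of $\frac12qI\mu^q\Gamma_L^*$. If only point procedures are allowed, $w_n$ is still of exact order $1/\log n$.*

*Proof.* Take any φ for which the integral in (6.1) is finite. Then $\phi(0)=0$. By (3.1), with $t=h^{p-1}$,

$$t^{-q}J_\nu(t;L)\le\int\langle\phi^2\rangle_{|x|/h}\,\nu(dx).$$

Integrate with respect to $dt/t=(p-1)\,dh/h$, and take the infimum over φ. For every design,

$$\int_0^\infty J_\nu(t;L)\,\frac{dt}{t^{q+1}}\le\Gamma_L^*.\tag{6.6}$$

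(a) By Theorem 4, $V(ε)\le\liminf_n\frac12IJ_{\nu_n}(2ε;L)$ for small ε. Fatou's lemma and (6.6) give the necessity.

Conversely, suppose that the integral is finite, so that $\sum_lw(2^{-l})<\infty$. By (6.3), there are a $c>0$ and designs $\nu^l$ with $\frac12IJ_{\nu^l}(2^{-l-2};2L)\ge c2^{-lq}$. For $l_0$ large enough, there is a design

$$\nu\ge\sum_{l\ge l_0}c^{-1}w(2^{-l})\,\nu^l.$$

Apply Theorem 5(c) with $\eta=1/2$. For large $l$ and $2^{-l-1}\le ε\le2^{-l}$, we get $V(ε)\ge w(2^{-l})2^{-lq}\ge w(ε)ε^q$.

(b) If (6.5) holds, Theorem 4 gives

$$wε^q\le\tfrac12IJ_{\nu_n}((1+\eta)ε;L)+C'/n.$$

Integrate against $ε^{-q-1}dε$ over $[(\log n/n)^{1/q},ε_0]$, and use (6.6). This yields

$$(1+o(1))\,w\,q^{-1}\log n\le\tfrac12I(1+\eta)^q\Gamma_L^*+o(1).$$

For the other direction, fix $R$ so that restricting $s$ to $[1/R,R]$ in (6.1) leaves a value of at least $(1-\eta)\Gamma_L^*$. Let $t_1=(1-\eta)n^{-1/q}$, $t_2=ε_0$ and $h_i=t_i^{1/(p-1)}$. Let ν be the design under which $\log|x|$ is uniform on $[\log(h_1/R),\log(Rh_2)]$. By (3.1),

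$$J_\nu(t;L)\ge\frac{(1-\eta)\,\Gamma_L^*\,t^q}{\log(t_2/t_1)+2(p-1)\log R},\qquad t_1\le t\le t_2.$$

The denominator is asymptotic to $q^{-1}\log n$. Theorem 5(a) now gives (6.5) for $ε\ge n^{-1/q}$, with $w\log n\to(1-\eta)^{q+1}qI\Gamma_L^*/2$. For smaller ε, (6.5) is trivial once $w\le1$ and $C\ge e$. Since η is arbitrary, the first assertion follows.

For point procedures use Theorem 5(b), which loses only the factor $2^{-q}$. Q.E.D.

For example, $V(ε)\ge ε^q/\log^2(1/ε)$ is attainable for all small ε, while $V(ε)\ge ε^q/\log(1/ε)$ is not. Part (b) shows that widths spread uniformly on a logarithmic scale are asymptotically best for (6.5).

### 6.5 Shrinking widths

**Theorem 10.** *There are $ε_0>0$, $C$ and a quadratic $f_0\in\mathcal F$ with $\theta(f_0)=0$ such that, for every procedure, all $n$ and all $ε\le ε_0$,*

$$-\log P_n(ε)\le C+Cε^2\sum_{k\le n}E_{f_0}\min(|Z_k|^2,1).$$

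*Proof.* Fix η as in Section 4. For small ε, the function $(1+3\eta)ε\,x_1\chi(x)$ is an ε-perturbation. Apply (4.2). Q.E.D.

This answers the question raised after (1.2). If $E_{f_0}|Z_k|^2=O(k^{-2\gamma})$, $\gamma<1/2$, then $P_n(ε)\ge\exp(-Cn^{1-2\gamma})$ for small ε, whatever is done with the observations. If the observation points converge to θ in probability for each $f$, then $V(ε)=0$ for small ε. Exponentially small escape probabilities are available in the KW problem, but only if a positive fraction of the observations continues to be taken away from θ.
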